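\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The complexity of learning two-layer networks from derivative labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer networks are hard to learn from random examples and become learnable with chosen queries. Their complexity has remained open in the intermediate model of \textit{Sobolev training}, where the inputs are random but the labels include derivatives. We determine it for statistical query algorithms. Consider a sum of $m$ ridge functions on $\R^d$ with unknown activations and arbitrary directions, observed at Gaussian inputs with its derivatives up to a fixed order $r$ and Gaussian noise. As $\varepsilon\to0$, the cost of reaching error $\varepsilon$ is $(1/\varepsilon)^{\Theta_r(\min\{d,\,m^{1/r}\})}$. Our algorithm needs no separation, conditioning or sign assumption. The matching lower bound shows that no fixed order of derivatives gives polynomial cost. For ReLU networks of polynomial size, labelled with values and gradients under polynomially small relative noise, we prove a lower bound of $2^{\Omega(d)}$ at constant accuracy.
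\end{abstract}

\section{Introduction}

In many learning problems the labels come from a differentiable program. A teacher network can return its input gradient at little extra cost, and a physical simulator often returns forces or sensitivities along with its output. \textit{Sobolev training} \cite{czarnecki} and Jacobian matching \cite{srinivas} fit a model to these derivatives as well as to the values. The empirical gains can be large. In the model extraction experiments of \cite{milli}, gradients at random inputs reduce the number of examples needed by orders of magnitude.

Learning theory has studied two other forms of access in depth. From values at Gaussian inputs, two-layer networks are hard to learn, both for statistical query (SQ) algorithms \cite{svwx} and under lattice assumptions \cite{szb,lzz}. From values at inputs chosen by the learner, ReLU networks can be learned in polynomial time \cite{ckm}, and so can networks with unknown activations and mildly separated directions \cite{liu}.

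Neither result decides the case of derivative labels. The hard targets just mentioned oscillate along one hidden direction, which their gradients reveal. The query algorithms compare the target at strongly correlated inputs, which independent samples do not provide. To our knowledge, it has remained open whether derivatives at random inputs make two-layer networks efficiently learnable, and how much computation each further order saves. The goal of this paper is to answer both questions.

Our findings can be summarized as follows. A network with $m$ directions has its derivative tensors of order $r$ in a fixed subspace of dimension at most $m$. A region of dimension $k$ generates about $k^r$ independent tensors of that order. Consequently, \textit{derivatives up to order $r$ reduce the search for the frequencies of the target to a search in about $m^{1/r}$ dimensions, and in the worst case they do no more}.

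\begin{itemize}[leftmargin=10pt,itemsep=0pt]
\item We learn every sum of $m$ ridge functions with bounded derivatives in time $d^{O(r)}(m/\varepsilon)^{O_r(\min\{d,m^{1/r}\})}$. The directions may be linearly dependent or arbitrarily close, and the summands may cancel.
\item We prove that this exponent is optimal for SQ algorithms, up to a factor polynomial in $r$.
\item We prove an exponential SQ lower bound for ReLU networks of polynomial size with value and gradient labels.
\end{itemize}

\subsection{Related works}

Sobolev training has been analyzed for overparameterized networks \cite{cocola}, kernel methods \cite{lu} and random features \cite{fisher}. These works study particular estimators. In \cite{milli}, ReLU networks with linearly independent weights are recovered from adaptively chosen gradient queries.

The closest algorithms are those of Fornasier, Vyb\'iral and Daubechies \cite{fvd}, which build on \cite{buhmann}. They estimate the spans of the gradients and of the Hessians, and then search for rank-one matrices. Their guarantee assumes linearly independent directions and well-conditioned derivative covariances. Wide networks with a known activation and incoherent weights are treated in \cite{fkmr}. Our algorithm begins with the same subspace estimation. For arbitrary directions and activations, the best method we know of is to find the span of the gradients and search it exhaustively, which has exponent of order $\min\{d,m\}$.

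The exponent $m^{1/r}$, and the dimension count behind it, appear in the covering theorem of Diakonikolas and Kane \cite{dk}. They use it to learn mixtures and positive combinations of ReLUs. The latter class is now learnable in polynomial time \cite{ddwz,zheng}. Their theorem covers the points whose tensor powers are sufficiently close to a subspace. We need to tolerate a constant relative distance, and we give a different algorithm for this. A related rank-one problem for matrices is solved by reweighting in \cite{bks}.

Our lower bounds use oscillating targets, as in \cite{svwx,shamir}, and Gaussian moment matching, as in \cite{dks}. Hiding a secret basis behind Gaussian coefficients is an idea from lattice signatures \cite{gpv}. The directions in Theorem~\ref{thm:lower} form a torus design obtained from a set with distinct $r$-fold sums, a known type of construction \cite{bose,kuperberg}.

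\section{Theoretical results on learning from derivatives}

\subsection{Problem setup}

Let $\gamma=N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ and $\langle f,h\rangle=\E_\gamma[f\bar h]$ for the norm and inner product of $L^2(\gamma)$. Fix an integer $r\ge1$ and a number $L\ge1$. We consider two-layer networks with unknown activations, as in \cite{fvd,liu}.

\begin{assumption}[Two-layer target]\label{a:target}
$f(x)=\sum_{i=1}^m g_i(w_i\cdot x)$, where $|w_i|=1$, $|g_i(0)|\le L$, and $g_i,g_i',\dots,g_i^{(r-1)}$ are $L$-Lipschitz.
\end{assumption}

Neurons that share a direction count as one summand. For $r=1$ the class includes ReLU networks with biases and output weights of either sign. The \textit{jet} of $f$ is defined almost everywhere by
\[
Jf(x)=\bigl(f(x),\nabla f(x),\dots,\nabla^rf(x)\bigr)\in\cJ:=\bigoplus_{k=0}^r(\R^d)^{\otimes k}.
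\]

\begin{assumption}[Gaussian samples of order $r$]\label{a:data}
A sample is $(x,Y)$ with $x\sim\gamma$, where $Y$ is $Jf(x)$ with independent $N(0,\sigma_k^2)$ noise added to each entry of order $k$. The levels $\sigma_k\in[0,L]$ are known.
\end{assumption}

An SQ algorithm \cite{kearns} with tolerance $\tau$ adaptively chooses measurable functions $\phi:\R^d\times\cJ\to[-1,1]$ and receives $\E\phi(x,Y)$ up to an adversarial error $\tau$. The queries may depend on the labels in any way. An algorithm \textit{learns to error $\varepsilon$} if, for every target under consideration, it outputs a function $\hat f$ with $\|f-\hat f\|\le\varepsilon$ with probability at least $2/3$. Running times count real arithmetic operations. Elementary functions, random sampling and eigendecompositions are treated as exact, at polynomial cost. Throughout,
\[
s=\min\{d,\,m^{1/r}\}.
\]

\subsection{An algorithm for arbitrary directions and activations}

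Our first result holds for all values of the parameters.

\begin{restatable}[Upper bound]{theorem}{upperthm}\label{thm:upper}
Suppose Assumptions \ref{a:target} and \ref{a:data} hold. For $\varepsilon\in(0,1)$, put $K=100mL/\varepsilon$ and
\[
B=d^{Cr}K^{Cr^5s},
\]
where $C$ is an absolute constant. There is a randomized algorithm that learns to error $\varepsilon$ with at most $B$ samples and $B$ operations. The samples can be replaced by $B$ statistical queries of tolerance $1/B$.
\end{restatable}

The individual directions need not be identifiable, so the algorithm looks for frequencies. Suppose that $f$ has noticeable energy near a frequency $\omega$, and let $c$ be a guess that is still far from $\omega$. We show that $(\omega-c)^{\otimes r}$ is close to a subspace of dimension $O(mr)$, which can be computed from $c$ and the second moments of the jets. A random contraction of this subspace then supplies a direction along which to improve $c$. Repeating this search gives a list of frequencies, and a least squares fit finishes the job.

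\begin{remark}[Hessians and beyond]
With Hessian labels the exponent is $O(\sqrt m)$. With $r=\lceil\log_2m\rceil$ and $m\ge2$, the running time is quasi-polynomial, namely $d^{O(\log m)}K^{O(\log^5m)}$.
\end{remark}

\subsection{A matching lower bound for every order}

Next we show that the exponent cannot be improved. The learner receives all derivatives up to order $r$.

\begin{restatable}[Lower bound]{theorem}{lowerthm}\label{thm:lower}
Let $p>r$ be prime, $d\ge2p$ and $m\ge(2r+1)p^r$. Suppose Assumptions \ref{a:target} and \ref{a:data} hold with $L=\sigma_0=\dots=\sigma_r=1$. There is $c=c(r,p)>0$ such that, for all $\varepsilon<c$, every algorithm that learns to error $\varepsilon$ with $q$ statistical queries of tolerance $\tau$ satisfies
\[
q/\tau^2\ge c\,\varepsilon^{-p/(r+1)}.
\]
\end{restatable}

With $L$ and the noise levels equal to one, let $\alpha_r(d,m)$ be the infimum of all $a$ such that $\varepsilon^{-a}$ queries of tolerance $\varepsilon^a$ suffice for every small enough $\varepsilon$.

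\begin{restatable}[The optimal exponent]{corollary}{expcor}\label{cor:exp}
If $s\ge6r$, then
\[
\frac{s}{36r}\le\alpha_r(d,m)\le Cr^5s.
\]
In particular, for no fixed $r$ is there an SQ learner with $q$ and $1/\tau$ polynomial in $d$, $m$ and $1/\varepsilon$.
\end{restatable}

\begin{remark}[Each order helps]
The hard targets in Theorem~\ref{thm:lower} also satisfy Assumption~\ref{a:target} with $r+1$ in place of $r$. On that class, for large $d$ and $m$, one more derivative therefore lowers the exponent from $\Theta_r(m^{1/r})$ to $\Theta_r(m^{1/(r+1)})$. Without derivatives the exponent is $\Omega_r(d)$ even for $m=1$, as we recall in Appendix~\ref{app:values}.
\end{remark}

\subsection{Exponential hardness for ReLU networks with gradient labels}

Theorem~\ref{thm:lower} concerns small $\varepsilon$ at a fixed noise level. For ReLU networks we obtain an explicit bound at constant accuracy and small noise.

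\begin{restatable}[ReLU networks]{theorem}{reluthm}\label{thm:relu}
There are absolute constants $C,d_0$ with the following property. For $d\ge d_0$ and $\sigma\in(0,1)$ there are noise levels $\sigma_0,\sigma_1$ and a family of one-hidden-layer ReLU networks, each with $d$ orthonormal directions and with width and parameters at most $(d/\sigma)^C$, such that:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Every member $f$ has $\|f\|\ge1/2$, $\sigma_0\le2\sigma\|f\|$ and $\sigma_1\le2\sigma\|\nabla f\|/\sqrt d$.
\item Every algorithm that learns the family to error $1/4$ with $q$ statistical queries of tolerance $\tau$ to samples of order one satisfies $q/\tau\ge2^d$.
\end{enumerate}
\end{restatable}

Theorem~\ref{thm:upper} learns these networks in time $(d/\sigma)^{O(d)}$, so the exponent is tight up to a logarithmic factor. In both lower bounds we design the activations so that their derivatives have Gaussian moments. The low-order moments of the labels then depend on the directions only through a covariance, which we make invariant under a large group of rotations.

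\section{Conclusion}

Derivatives up to a fixed order $r$ change the exponent of learning two-layer networks to $\Theta_r(\min\{d,m^{1/r}\})$, and gradients leave ReLU networks exponentially hard. Our lower bounds are for SQ algorithms and use label noise. It remains open to obtain them for exact labels, or for all efficient algorithms under a standard cryptographic assumption. The constant in Theorem~\ref{thm:lower} is not explicit, so that theorem does not give the exact complexity for smooth activations when $1/\varepsilon$ is polynomial in $m$. We have not optimized the dependence on $r$.

\appendix

\section{Learning from values alone}\label{app:values}

We first illustrate the lower bound method without derivatives, where the phenomenon is known \cite{svwx,shamir}. The two standard lemmas below are used again later. Write $e_\xi(x)=e^{\ii\xi\cdot x}$, so that $\langle e_\xi,e_{\xi'}\rangle=e^{-|\xi-\xi'|^2/2}$.

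\begin{lemma}\label{lem:wave}
Let $\xi,\xi'$ be i.i.d. random vectors with $\E[e^{-|\xi-\xi'|^2/2}\mid\xi]\le\kappa$ almost surely. Then $\E|\langle h,e_\xi\rangle|^2\le\kappa\|h\|^2$ for all $h\in L^2(\gamma)$. If $d\ge2$ and $\xi$ is uniform on a centered sphere of radius at least $\lambda\ge d^2$, one may take $\kappa=2\lambda^{-(d-1)/2}$.
\end{lemma}
\begin{proof}
Put $a(\xi)=\langle h,e_\xi\rangle$ and $A=\E|a(\xi)|^2$. Using $2|a(\xi)a(\xi')|\le|a(\xi)|^2+|a(\xi')|^2$,
\[
A=\langle h,\E[a(\xi)e_\xi]\rangle\le\|h\|\bigl(\E|a(\xi)a(\xi')|e^{-|\xi-\xi'|^2/2}\bigr)^{1/2}\le\|h\|\sqrt{\kappa A}.
\]
On the unit sphere, a cap of chordal radius $u\le1$ has measure at most $u^{d-1}$. Taking $u=\lambda^{-1/2}$ bounds the conditional expectation by $\lambda^{-(d-1)/2}+e^{-\lambda/2}$. The second term is at most the first when $\lambda\ge d^2$.
\end{proof}

\begin{lemma}\label{lem:sq}
Let $f$ be a random target with constant norm $b>0$, such that $\E|\langle f,h\rangle|\le b\|h\|/18$ for all $h$. Suppose that for each query $\phi$ there is a number $a_\phi$ with $\PP(|\E_f\phi-a_\phi|>\tau)\le\beta$, where $\E_f$ is the expectation over a sample from $f$. Then learning to error $b/2$ with $q$ queries of tolerance $\tau$ requires $q\beta\ge1/2$.
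\end{lemma}
\begin{proof}
Let the oracle answer $a_\phi$ whenever this is allowed. Fix the algorithm's random seed, and let $h$ be its output when all answers are $a_\phi$. The actual output differs from $h$ with probability at most $q\beta$. If $\|f-h\|\le b/2$, then $0<\|h\|\le3b/2$ and $|\langle f,h\rangle|\ge b^2/2\ge b\|h\|/3$. This has probability at most $1/6$. Averaging over the seed gives $2/3\le q\beta+1/6$.
\end{proof}

\begin{proposition}
Let $d\ge2$, let Assumption~\ref{a:target} hold with $m=L=1$, and let the label be $f(x)+N(0,1)$ only. For small $\varepsilon$, learning to error $\varepsilon$ requires $q/\tau^2\ge c(d,r)\,\varepsilon^{-(d-1)/(2r+2)}$.
\end{proposition}
\begin{proof}
Take $f(x)=\lambda^{-r-1}\cos(\lambda w\cdot x)$ with $w$ uniform on the sphere, and $\varepsilon=\lambda^{-r-1}/4$. The function $\Phi(x,y)=\E\phi(x,y+N(0,1))$ has derivatives in $y$ bounded independently of $x$ and $\phi$. Expand $\Phi(x,f(x))$ to order $d$ at $y=0$, with remainder $O(\lambda^{-d})$. Each power of $f$ is a constant plus waves $e_{j\lambda w}$ with $1\le|j|\le d$. The constants contribute a number $a_\phi$ independent of $w$, and Lemma~\ref{lem:wave} gives $\E|\E_f\phi-a_\phi|^2=O(\lambda^{-(d-1)/2})$. That lemma also bounds $\E|\langle f,h\rangle|$. Markov's inequality and Lemma~\ref{lem:sq} finish the proof.
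\end{proof}

\section{Proof of theorems}

\upperthm*

Put
\[
\ell=\log K,\qquad \eta=K^{-5},\qquad \delta=K^{-22r},\qquad t=55\sqrt\ell,\qquad \rho=2\sqrt{9\ell+r}.
\]
Note that $K\ge100$ and $\|f\|\le2mL\le K$. Let $H_\alpha$ be the orthonormal Hermite polynomials. Write $h_\alpha=\langle h,H_\alpha\rangle$ for a multi-index $\alpha$, and $h_k$ for the component of $h$ of degree $k$. We use the standard identities
\begin{align}
e_z&=e^{-|z|^2/2}\sum_\alpha\frac{(\ii z)^\alpha}{\sqrt{\alpha!}}H_\alpha,
&\E_{Z\sim\gamma}h(Z+z)&=\sum_\alpha h_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\label{eq:h1}\\
(\nabla^kh)_j&=\nabla^k(h_{j+k}),
&\|\nabla^k(h_{j+k})\|^2&=\frac{(j+k)!}{j!}\|h_{j+k}\|^2.\label{eq:h2}
\end{align}
The second line holds whenever $h$ has weak derivatives up to order $k$ in $L^2(\gamma)$. We measure the energy of $f$ near a frequency $\omega$ by
\[
\mu_f(\omega)=\max_{k\ge0}2^{-k}\|(fe_{-\omega})_k\|.
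\]
The first two lemmas show that only frequencies near points of large energy are needed. The objects in them are used in the analysis only.

\begin{lemma}\label{lem:fourier}
There is $F=\sum_{\xi\in\Xi}a_\xi e_\xi$ with $\#\Xi\le K^{17}$, $\max_{\Xi}|\xi|\le K^{16}$, $\sum|a_\xi|\le K^2$ and $\|f-F\|\le\eta$.
\end{lemma}
\begin{proof}
Extend $g_i$ from $[-K,K]$ by reflection to an $L$-Lipschitz function of period $4K$. This changes $g_i(u)$ by at most $2L(|u|-K)_+$, hence by at most $2Le^{-K^2/4}$ in Gaussian norm. The Fourier coefficients of the extension satisfy $|c_0|\le2KL$ and $\sum_k(\pi k/2K)^2|c_k|^2\le L^2$. By Cauchy--Schwarz, $\sum_k|c_k|\le4KL$ and $\sum_{|k|>N}|c_k|\le KL/\sqrt N$. Truncate at $N=\lceil K^{16}\rceil$ and sum over $i$, using $mL\le K/100$. The total error is at most $2K^{-6}$.
\end{proof}

Let $\Omega=\{\omega\in\Xi:\mu_f(\omega)\ge\eta\}$.

\begin{lemma}\label{lem:local}
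There is a finite sum $F_1=\sum a'_\xi e_\xi$, all of whose frequencies are within distance $t$ of $\Omega$, with $\sum|a'_\xi|\le K^2$ and $\|f-F_1\|\le2/K$.
\end{lemma}
\begin{proof}
Distances to the empty set are infinite. With $Z\sim\gamma$, define
\[
\Omega'=\{\xi\in\Xi:\dist(\xi,\Omega)>t\},\quad S=\{y:\dist(y,\Omega')<\dist(y,\Omega)\},\quad \chi(\xi)=\PP(\xi+4Z\in S).
\]
If $|\xi-\xi'|>t$, then $\xi+4Z$ is at least as close to $\xi'$ as to $\xi$ with probability at most $e^{-t^2/128}\le K^{-23}$. A union bound gives $\chi\le K^{-6}$ on $\Omega$ and $1-\chi\le K^{-6}$ on $\Omega'$.

We claim that $G=\sum a_\xi\chi(\xi)e_\xi$ is small. Fix $\omega\in\Xi\setminus\Omega$ and let $b(x)=\mathbf 1_S(\omega+4x)$. Both identities in \eqref{eq:h1} give
\[
\langle G,e_\omega\rangle=\sum_\xi a_\xi e^{-|\xi-\omega|^2/2}\sum_\alpha b_\alpha\frac{((\xi-\omega)/4)^\alpha}{\sqrt{\alpha!}}=\sum_\alpha(4\ii)^{-|\alpha|}b_\alpha\,(Fe_{-\omega})_\alpha .
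\]
Since $\|b\|\le1$ and $\mu_F(\omega)\le\mu_f(\omega)+\eta\le2\eta$, we get
\[
|\langle G,e_\omega\rangle|\le\sum_k4^{-k}\|(Fe_{-\omega})_k\|\le4\eta .
\]
For $\omega\in\Omega$ we use $|\langle G,e_\omega\rangle|\le K^2$ instead. Therefore
\[
\|G\|^2\le\sum_{\omega\in\Xi}|a_\omega|\chi(\omega)|\langle G,e_\omega\rangle|\le K^{-2}+4K^{-3}.
\]
Take $F_1=\sum_{\xi\in\Xi\setminus\Omega'}a_\xi(1-\chi(\xi))e_\xi$. Then $\|f-F_1\|\le\eta+\|G\|+K^{-4}\le2/K$.
\end{proof}

We now relate $\Omega$ to the labels. The jets lie in the span of the tensors $w_i^{\otimes k}$, $0\le k\le r$. This span has dimension at most $n=\min\{mr+1,\dim\cJ\}$, and $n^{1/r}\le2s$ because $\dim\cJ\le(d+1)^r$. Suppose for now that we know a subspace $V\subset\cJ$ with
\begin{equation}\label{eq:V}
\dim V\le n,\qquad\|P_{V^\perp}Jf\|\le\delta,
\end{equation}
where $P$ denotes orthogonal projection. For $c\in\R^d$ define a linear map $S_c$ from the complexification of $\cJ$ to $(\mathbb C^d)^{\otimes r}$ as follows. For each $A\subset\{1,\dots,r\}$, place $(-\ii)^{|A|}\Lambda_{|A|}$ in the modes in $A$ and $-c$ in each other mode, and let $S_c\Lambda$ be the sum of these tensors. Then
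\[
S_c(Jf)=(-\ii\nabla-c)^{\otimes r}f,\qquad |S_c\Lambda|\le(1+|c|)^r|\Lambda|.
\]
Let $W_c$ be the real span of the real and imaginary parts of $S_cV$. It has dimension at most $2n$.

\begin{lemma}\label{lem:rankone}
Let $\omega\in\Omega$, $|c|\le2K^{16}$ and $z=\omega-c$. If $|z|\ge100r\rho$, then $\dist(z^{\otimes r},W_c)\le|z|^r/20$.
\end{lemma}
\begin{proof}
Put $h=fe_{-\omega}$, and let $j$ maximize $2^{-j}\|h_j\|$. Then $2^j\eta\le\|h_j\|\le K$, so $j\le9\ell$. Also $\|h_{j+k}\|\le2^k\|h_j\|$ for all $k$. By \eqref{eq:h2}, for $k\le r$,
\begin{equation}\label{eq:small}
\bigl|\E[\nabla^kh\;\overline{h_j}]\bigr|\le(j+k)^{k/2}\|h_{j+k}\|\,\|h_j\|\le\rho^k\|h_j\|^2 .
\end{equation}
Define $\Lambda=\E[Jf\;\overline{e_\omega h_j}]/\|h_j\|^2$. Since $(-\ii\nabla-c)^{\otimes r}f=e_\omega(z-\ii\nabla)^{\otimes r}h$,
\[
S_c\Lambda=\E\bigl[(z-\ii\nabla)^{\otimes r}h\;\overline{h_j}\bigr]/\|h_j\|^2 .
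\]
The term without derivatives is $z^{\otimes r}$. By \eqref{eq:small}, the others have total norm at most $(|z|+\rho)^r-|z|^r\le(e^{1/100}-1)|z|^r$. By \eqref{eq:V} and Cauchy--Schwarz, $|\Lambda-P_V\Lambda|\le\delta/\eta$, so $|S_c\Lambda-S_cP_V\Lambda|\le K^{17r}\delta/\eta\le1$. Finally, the real part of $S_cP_V\Lambda$ lies in $W_c$, and $|z|^r\ge200$.
\end{proof}

The next lemma extracts a useful direction from such a subspace. Its success probability does not depend on $d$.

\begin{lemma}\label{lem:contract}
Let $W\subset(\R^d)^{\otimes r}$ have dimension at most $N$, where $N\ge1$, and put $b=\lceil2^{10}r^2N^{1/r}\rceil$. In time polynomial in $d^r$ and $r$, one can sample a subspace $E\subset\R^d$ of dimension at most $rb$ such that every unit vector $u$ with $\dist(u^{\otimes r},W)\le1/20$ satisfies
\[
\PP\bigl(|P_Eu|^2\ge1/(4r)\bigr)\ge e^{-rb}/2 .
\]
\end{lemma}
\begin{proof}
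Start from an orthonormal basis $(T_a)$ of $W$, and do the following for $l=1,\dots,r$. View the current tensors as matrices with rows indexed by the first mode, and form $Q_l=\sum_aT_aT_a^\top$. Let $E_l$ be the span of the top $\min\{b,d\}$ eigenvectors of $Q_l$, and let $P_l$ project onto $E_l^\perp$. Draw $\zeta_l\sim N(0,I/b)$ and contract the first mode of each $T_a$ with $y_l=P_l\zeta_l$. At the end, output $E=E_1+\dots+E_r$.

We first analyze this procedure under the tilted law in which the $\zeta_l$ are independent $N(u,I/b)$ vectors. Given the past, $y_l$ then has second moment matrix $P_l(uu^\top+I/b)P_l$. We record three bounds.

First, let $M_l=\sum_a|T_a|^2$ after $l$ contractions. Then $M_l=y_l^\top Q_ly_l$ and $\operatorname{tr}Q_l=M_{l-1}$, and $P_lQ_lP_l$ has operator norm at most $M_{l-1}/b$. Hence $\E M_l\le(2/b)\E M_{l-1}$, and $\E M_r\le N(2/b)^r\le2^{-9}$.

Second, write $T=P_Wu^{\otimes r}=u^{\otimes r}+\Delta$. Each contraction multiplies the expected squared norm of a tensor by at most $1+1/b$. Hence $\E\,\Delta(y_1,\dots,y_r)^2\le(1+1/b)^r/400\le1/200$.

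Third, $u\cdot y_l=|P_lu|^2+\nu_l$ with $\nu_l=P_lu\cdot(\zeta_l-u)$, and $\E\sum_l|\nu_l|\le r/\sqrt b\le1/32$.

By Markov's inequality, with tilted probability at least $1-\frac1{32}-\frac2{25}-\frac18>\frac34$,
\[
M_r<1/16,\qquad|\Delta(y_1,\dots,y_r)|\le1/4,\qquad\textstyle\sum_l|\nu_l|\le1/4 .
\]
On this event, suppose that $|P_Eu|^2<1/(4r)$. Then $u\cdot y_l\ge1-1/(4r)-|\nu_l|$ for all $l$, so $\prod_l(u\cdot y_l)\ge1/2$ and $T(y_1,\dots,y_r)\ge1/4$. But $T\in W$ and $|T|\le1$, so Cauchy--Schwarz gives $T(y_1,\dots,y_r)^2\le M_r<1/16$, a contradiction.

The desired event thus has tilted probability at least $3/4$. Under the true law, the likelihood ratio has second moment $e^{rb}$. By Cauchy--Schwarz, the true probability is at least $(3/4)^2e^{-rb}$.
\end{proof}

\begin{lemma}\label{lem:list}
Given $V$ as in \eqref{eq:V}, one can compute in time $d^{O(r)}K^{O(r^5s)}$ a list $\mathcal C\subset\R^d$ of size $K^{O(r^5s)}$ which, with probability at least $0.99$, has a point within distance $200r\rho$ of every $\omega\in\Omega$.
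\end{lemma}
\begin{proof}
Start with $c=0$ and $R=K^{16}$. While $R\ge200r\rho$, apply Lemma~\ref{lem:contract} to $W_c$ with $N=2n$, add to $c$ a uniform point of the centered ball of radius $2R$ in $E$, and multiply $R$ by $1-1/(16r)$. Output the final $c$. There are at most $300r\ell$ rounds, and $b=O(r^2s)$.

Fix $\omega\in\Omega$. Suppose that $z=\omega-c$ satisfies $|z|\le R$ at the start of a round, as it does initially. Then $|c|\le2K^{16}$. With probability at least $e^{-rb}/2$ we have
\[
|z-P_Ez|\le\bigl(1-1/(8r)\bigr)R .
\]
Indeed, this follows from Lemmas \ref{lem:rankone} and \ref{lem:contract} if $|z|\ge100r\rho$, and otherwise it holds because $|z|\le R/2$. Given $E$, the added point is within $R/(16r)$ of $P_Ez$ with probability at least $(32r)^{-rb}$. When both events occur, $|z|\le R$ holds again in the next round.

One run therefore ends within $200r\rho$ of $\omega$ with probability at least $p_0=(64er)^{-300r^2b\ell}=K^{-O(r^5s)}$. After $\lceil18\ell/p_0\rceil$ independent runs, some $\omega\in\Omega$ is missed with probability at most $K^{17}K^{-18}\le0.01$.
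\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Subspaces.} The matrix $\Sigma=\E[Jf\,Jf^\top]$ has rank at most $n$, and equals $\E[YY^\top]$ minus a known diagonal matrix. Estimate it to operator norm error $\nu=\delta^2/(2\dim\cJ)$, and let $V$ be the span of the top $n$ eigenvectors of the estimate. By Weyl's inequality, the quadratic form of $\Sigma$ is at most $2\nu$ on unit vectors in $V^\perp$. Taking a trace gives \eqref{eq:V}. Applied to the gradient block, the same argument gives a projection $\Pi$ of rank $d'=\min\{d,m\}$ with $\|(I-\Pi)\nabla f\|\le\delta$. The Gaussian Poincar\'e inequality, applied conditionally on $\Pi x$, yields
\begin{equation}\label{eq:poincare}
\|f-\E[f\mid\Pi x]\|\le\delta\le1/K .
\end{equation}

\textit{Features.} Compute $\mathcal C$ by Lemma~\ref{lem:list} and assume that it succeeds. Put $t_1=t+200r\rho$ and $k_0=\lceil2t_1^2+9\ell\rceil=O(r^3\ell)$. In orthonormal coordinates on the range of $\Pi$, take the features
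\[
\psi_{c,\alpha}(x)=e_{\Pi c}(x)H_\alpha(\Pi x),\qquad c\in\mathcal C,\quad|\alpha|\le k_0 .
\]
Since $\log(d'+1)\le2rs$, their number is at most $\#\mathcal C\,(d'+1)^{k_0}=K^{O(r^5s)}$.

Each frequency $\xi$ of $F_1$ is within $t_1$ of some $c\in\mathcal C$. With $z=\Pi(\xi-c)$,
\[
\E[e_\xi\mid\Pi x]=e^{-|\xi-\Pi\xi|^2/2}\,e_{\Pi c}\,e_z .
\]
By \eqref{eq:h1}, the Hermite coefficients of $e_z$ form a unit vector, and its part of degree above $k_0$ has squared norm $\PP(\mathrm{Poisson}(|z|^2)>k_0)\le2^{-k_0}e^{|z|^2}\le K^{-6}$. Sum over $\xi$ and use Lemma~\ref{lem:local} and \eqref{eq:poincare}. We obtain a coefficient vector $a$ with
\[
|a|\le K^2,\qquad\Bigl\|f-\sum a_{c,\alpha}\psi_{c,\alpha}\Bigr\|\le\frac1K+\frac2K+\frac1K=\frac4K .
\]

\textit{Regression.} The Gram matrix of the features consists of products of explicit one-dimensional Gaussian integrals. Estimate the vector $(\langle f,\psi_{c,\alpha}\rangle)$ to Euclidean error $K^{-4}$. On the ball $|a|\le K^2$, this determines the squared loss to within $2K^{-2}$, apart from the constant $\|f\|^2$. Minimize the estimated loss, a convex quadratic, over this ball to accuracy $K^{-2}$. The resulting function has squared error at most $21K^{-2}\le\varepsilon^2$. Output its real part.

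\textit{Statistics.} The number of expectations needed, and the inverse of their accuracy, are at most $d^{O(r)}K^{O(r^5s)}$. Each concerns a statistic with second moment at most $S=K^{O(r^3)}$, by the hypercontractive bound $\E H_\alpha^4\le9^{|\alpha|}$. To get accuracy $\nu'$ for a real statistic, clip it at $\pm2S/\nu'$, which moves its mean by at most $\nu'/2$, and query the rescaled statistic with tolerance $\nu'^2/(4S)$. By Hoeffding's inequality, polynomially many fresh samples answer all these queries with probability $0.99$.
\end{proof}

\lowerthm*

We first construct activations whose jets have Gaussian moments. Fix $D\ge2$. For a smooth periodic $g:\R\to\R$, let $M(g)$ list the averages over a period of all monomials of degree $1,\dots,D$ in $g,g',\dots,g^{(r)}$.

\begin{lemma}\label{lem:gadget}
There are a centered Gaussian vector $\Gamma=(\Gamma_0,\dots,\Gamma_r)$ with $\E\Gamma_0^2>0$ and a nonempty open interval $I\subset(0,\infty)$ with the following property. For every $\alpha\in I$, there is a real trigonometric polynomial $g$ with frequencies in $\alpha\Z$ such that $M(g)$ equals the corresponding moment vector $M_*$ of $\Gamma$.
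\end{lemma}
\begin{proof}
Let $\mathcal T_n$ be the real trigonometric polynomials of period $2\pi$ and degree at most $n$. Let $A$ be the linear span of $\bigcup_nM(\mathcal T_n)$, and fix $n$ such that $M(\mathcal T_n)$ spans $A$. Since $M(0)=0$, its affine hull is also $A$. We have $M(g(a\,\cdot))=\Delta_aM(g)$, where $\Delta_a$ is a diagonal matrix of powers of $a$. The inclusion $\Delta_aA\subset A$ holds for positive integers $a$. It is a polynomial condition on $a$, so it holds for all real $a$.

Let $Z\in\mathcal T_n$ have independent standard Gaussian sine and cosine coefficients, and let $\Gamma$ be its jet at $0$. By stationarity, $M_*=\E M(Z)$. This point is interior, relative to $A$, to the convex hull of $M(\mathcal T_n)$. Otherwise a nonconstant affine function on $A$ would be nonnegative on $M(\mathcal T_n)$ and nonpositive at $M_*$. It would vanish at $M(Z)$ almost surely, hence on $M(\mathcal T_n)$ by continuity, and hence on $A$.

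Take a simplex in this convex hull with $M_*$ in its relative interior. Barycentric coordinates give $G_1,\dots,G_k\in\mathcal T_n$, a closed ball $\mathcal B\subset A$ of radius $2\varrho>0$ around $M_*$, and probability vectors $(\beta_i(y))$, continuous in $y\in\mathcal B$, with $y=\sum_i\beta_i(y)M(G_i)$. Split $[0,2\pi]$ into consecutive intervals of lengths $2\pi\beta_i(y)$. Let $\varphi_{i,y}$ be the Fej\'er mean of order $n'$ of the indicator of the $i$th interval. For an integer $N$, put
\[
g_y(t)=\sum_i\varphi_{i,y}(t/N)\,G_i(t).
\]
This is a trigonometric polynomial with frequencies in $\Z/N$. Thus $M(g_y)\in A$, and $M(g_y)$ is continuous in $y$.

Derivatives that fall on $\varphi_{i,y}$ contribute $O(1/N)$. Also, for $N>Dn'$, a frequency $l/N+l'$ with integers $|l|\le Dn'$ and $l'$ vanishes only if $l=l'=0$. Hence, as $N\to\infty$,
\[
M(g_y)\to\frac1{2\pi}\int_0^{2\pi}M\Bigl(\sum_i\varphi_{i,y}(u)G_i\Bigr)du
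\]
uniformly in $y$. The Fej\'er means take values in $[0,1]$ and converge in $L^1$ to the indicators, uniformly in $y$. So the right side tends uniformly to $y$ as $n'\to\infty$. Fix $n'$ and $N$ such that $|M(g_y)-y|\le\varrho$ on $\mathcal B$.

For $a$ close to $1$, the point $y_0=\Delta_{1/a}M_*\in A$ is within $\varrho$ of $M_*$. The map $y\mapsto y_0+y-M(g_y)$ then sends $\mathcal B$ to itself. By Brouwer's theorem, $M(g_y)=y_0$ for some $y$. The function $g_y(a\,\cdot)$ has moment vector $M_*$ and frequencies in $(a/N)\Z$.
\end{proof}

Next we choose the directions. Identify the first $2p$ coordinates of $\R^d$ with $\mathbb C^p$, indexed by $j\in\mathbb F_p$. For $\theta\in[0,2\pi)^p$, let the rotation $R_\theta$ multiply coordinate $j$ by $e^{\ii\theta_j}$. Let $w_1,\dots,w_{m_0}$, with $m_0=(2r+1)p^r$, be the unit vectors
\[
\frac1{\sqrt p}\Bigl(\exp2\pi\ii\Bigl[\frac{c_0}{2r+1}+\frac{c_1j+\dots+c_rj^r}{p}\Bigr]\Bigr)_{j\in\mathbb F_p},\qquad c_0\in\Z_{2r+1},\quad c_1,\dots,c_r\in\mathbb F_p .
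\]

\begin{lemma}\label{lem:design}
For $k\le2r$, the real tensor $\sum_i(R_\theta w_i)^{\otimes k}$ does not depend on $\theta$.
\end{lemma}
\begin{proof}
It suffices to sum monomials of degree at most $2r$ in the complex coordinates $z_j$ and their conjugates. On our vectors, such a monomial is a fixed multiple of $\prod_jz_j^{n_j}$ with $n\in\Z^p$ and $\sum|n_j|\le2r$. The rotation multiplies it by $e^{\ii n\cdot\theta}$. Its sum over the $w_i$ vanishes unless $\sum n_j\equiv0\pmod{2r+1}$ and $\sum n_jj^l\equiv0\pmod p$ for $1\le l\le r$. The first condition forces $\sum n_j=0$. The positive and negative parts of $n$ are then multisets in $\mathbb F_p$ of the same size, at most $r<p$, with the same first $r$ power sums. They are equal by Newton's identities. Their supports are disjoint, so $n=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof depend only on $r$ and $p$. Apply Lemma~\ref{lem:gadget} with $D=p$. Choose $\alpha_1,\dots,\alpha_{m_0}\in I$ linearly independent over the algebraic numbers, and let $g_i$ be the corresponding activations. For uniform $\theta$ and $\lambda\ge1$, put
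\[
f_\theta(x)=a\lambda^{-r-1}\sum_{i=1}^{m_0}g_i(\lambda R_\theta w_i\cdot x),
\]
where $a>0$ satisfies $a|g_i^{(k)}|\le1$ for all $i$ and all $k\le r+1$. Then Assumption~\ref{a:target} holds, even at order $r+1$, and $|Jf_\theta|\le C/\lambda$.

Consider a monomial of degree at most $p$ in the entries of $Jf_\theta(x)$. Expanding the $g_i$ writes it as
\begin{equation}\label{eq:expand}
\sum_nc_n(\theta)\,e_{\lambda R_\theta\xi_n}(x),\qquad\xi_n=\sum_in_i\alpha_iw_i,\qquad|c_n(\theta)|\le C,
\end{equation}
where $n$ ranges over a fixed finite subset of $\Z^{m_0}$.

The coefficient $c_0$ is the mean of the monomial when the arguments of the $g_i$ are replaced by independent uniform points of their periods. By Lemma~\ref{lem:gadget}, it equals the same moment of the centered Gaussian vector
\[
\Bigl(a\lambda^{k-r-1}\sum_i\Gamma^{(i)}_k(R_\theta w_i)^{\otimes k}\Bigr)_{k=0}^r,
\]
where the $\Gamma^{(i)}$ are independent copies of $\Gamma$. The covariance of blocks $k$ and $l$ is a fixed multiple of $\sum_i(R_\theta w_i)^{\otimes(k+l)}$. By Lemma~\ref{lem:design}, $c_0$ does not depend on $\theta$.

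For $n\ne0$, all $p$ complex coordinates of $\xi_n$ are nonzero, because those of the $w_i$ are nonzero algebraic numbers. For an independent copy $\theta'$ of $\theta$,
\[
\E_{\theta'}e^{-\lambda^2|R_\theta\xi_n-R_{\theta'}\xi_n|^2/2}=\prod_{j\in\mathbb F_p}\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\lambda^2|\xi_{n,j}|^2\sin^2(u/2)}du\le C\lambda^{-p}.
\]
So Lemma~\ref{lem:wave} gives
\begin{equation}\label{eq:decor}
\E_\theta|\langle h,e_{\lambda R_\theta\xi_n}\rangle|^2\le C\lambda^{-p}\|h\|^2\qquad(n\ne0).
\end{equation}

For a query $\phi$, put $\Phi(x,y)=\E\phi(x,y+\zeta)$ with $\zeta$ standard Gaussian in $\cJ$. Differentiating the Gaussian density shows that the partial derivatives of $\Phi$ in $y$ up to order $p+1$ are bounded by $C$. Expand $\Phi(x,Jf_\theta(x))$ to order $p$ at $y=0$. Only entries indexed by the first $2p$ coordinates occur, so there are at most $C$ terms, and the remainder is at most $C\lambda^{-p-1}$. Insert \eqref{eq:expand} and average over $x$. The terms with $n=0$ sum to a number $a_\phi$ independent of $\theta$. Applying \eqref{eq:decor} to the Taylor coefficients, which do not depend on $\theta$, gives
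\[
\E_\theta|\E_{f_\theta}\phi-a_\phi|^2\le C\lambda^{-p}.
\]

By rotation invariance, $b=\|f_\theta\|$ is constant. The $g_i$ have mean zero, and the waves in $f_\theta$ become orthogonal as $\lambda\to\infty$. Hence $\lambda^{r+1}b\to b_0:=a(m_0\E\Gamma_0^2)^{1/2}>0$. Moreover, \eqref{eq:decor} gives $\E_\theta|\langle f_\theta,h\rangle|\le Cb\lambda^{-p/2}\|h\|$ for large $\lambda$. Define $\lambda$ by $\varepsilon=b_0\lambda^{-r-1}/4$. For small $\varepsilon$ we have $\varepsilon\le b/2$, and Lemma~\ref{lem:sq} applies with $\beta=C\lambda^{-p}/\tau^2$. Thus $q/\tau^2\ge\lambda^p/(2C)$, as claimed.
\end{proof}

\expcor*
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. By Bertrand's postulate there is a prime $p$ with $r\le s/6<p\le s/3$. Then $2p\le d$ and $(2r+1)p^r\le(3p)^r\le m$. Theorem~\ref{thm:lower} gives $3\alpha_r(d,m)\ge p/(r+1)\ge s/(12r)$. This is unbounded as $d,m\to\infty$, which excludes a polynomial bound.
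\end{proof}

\reluthm*

We use the following theorem of Stromquist and Woodall \cite{sw}. Given $k$ nonatomic probability measures on an interval and $\beta\in[0,1]$, there is a union of at most $k$ subintervals that has mass $\beta$ under each of them. Let $X^*\in\R^2$ have independent coordinates, the first uniform on $[-\sqrt3,\sqrt3]$ and the second standard Gaussian.

\begin{lemma}\label{lem:zigzag}
For every even $D\ge4$, there are $v\in[1,12]$ and a continuous piecewise linear $g$ of period one, with at most $4D^2$ pieces per period and $|g|\le\sqrt3$, such that $X(t)=(g(t),g'(t)/v)$ satisfies the following. We have $|X(t)|\le3\sqrt D$, and for uniform $t$ the moments of $X(t)$ up to degree $D$ equal those of $X^*$.
\end{lemma}
\begin{proof}
The Gauss--Hermite rule with $D$ nodes matches the standard Gaussian moments up to degree $2D-1$. Its nodes are $\pm z_k$, with $0<z_k\le2\sqrt D$ and weights $p_k/2$, for $k\le D/2$. Put $\bar z=\sum p_kz_k$. The second and fourth moments are $1$ and $3$, so H\"older's inequality gives $1/\sqrt3\le\bar z\le1$.

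Partition $[-\sqrt3,\sqrt3]$ into sets $A_k$ such that $A_k$ has the fraction $p_kz_k/\bar z$ of each of the measures $(y+\sqrt3)^j\,dy$, $0\le j\le D$. To do so, apply the Stromquist--Woodall theorem repeatedly to these measures restricted to the unassigned set. This uses at most $D(D+1)$ cuts. The uniform law on each $A_k$ has the same first $D$ moments as the uniform law on the whole interval.

Put $v=4\sqrt3/\bar z$. Let $g$ rise from $-\sqrt3$ to $\sqrt3$, with slope $vz_k$ while its value is in $A_k$, and then fall symmetrically. The time spent at each of the slopes $\pm vz_k$ is $p_k/2$, so the period is one. Given that slope, the value is uniform on $A_k$. The moment identities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
\textit{The networks.} Apply Lemma~\ref{lem:zigzag} with $D=2\lceil C_1d/\sigma^4\rceil$, and put $\lambda=(d/\sigma)^{C_2}$. The absolute constants $C_1$ and then $C_2$ are chosen large. For a Haar orthogonal matrix $U$ with rows $u_i$, define
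\[
f_U(x)=\frac1{\sqrt d}\sum_{i=1}^dg(\lambda u_i\cdot x),\qquad\sigma_0=\sigma,\qquad\sigma_1=\frac{\sigma\lambda v}{\sqrt d}.
\]
Let $\tilde f_U$ be obtained by extending $g$ continuously by constants outside $[-\lambda d,\lambda d]$. It has one ReLU unit per breakpoint, so its width and parameters are at most $(d/\sigma)^C$. The jets of $f_U$ and $\tilde f_U$ differ with probability at most $2de^{-d^2/2}$. For large $d$, the expectations of any query under the two targets thus differ by at most $4^{-d}$, and $\|f_U-\tilde f_U\|\le4^{-d}$.

The phases $\lambda u_i\cdot x\bmod1$ are independent, with density in $[0.99,1.01]$. Hence $\|f_U\|^2\ge0.99$ and $\|\nabla f_U\|^2\ge0.99\lambda^2v^2$. Also $\E g'(\lambda u_i\cdot x)^4\le4v^4$, so by Cauchy--Schwarz the truncation removes a vanishing fraction of $\|\nabla f_U\|^2$. This proves (1) for the family $\{\tilde f_U\}$.

\textit{One coordinate.} Let $k(t,\cdot)$ be the density of $X(t)+N(0,\sigma^2I_2)$, and let $k_*$ be that of $X^*+N(0,\sigma^2I_2)$. Put $k_j(y)=\int_0^1k(t,y)e^{-2\pi\ii jt}dt$. The even moments of $u\cdot X^*$ are at most those of $N(0,|u|^2)$. By Taylor's formula and moment matching,
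\[
|\E e^{\ii u\cdot X(t)}-\E e^{\ii u\cdot X^*}|\le2\,\E(u\cdot X^*)^D/D!\le2(e|u|^2/D)^{D/2}.
\]
This is at most $2e^{-D}$ when $|u|^2\le D/e^3$, and the left side is always at most $2$. Multiplying by $e^{-\sigma^2|u|^2/2}$ and inverting the Fourier transform gives $\sup|k_0-k_*|\le\sigma^{-2}e^{-\sigma^2D/41}$. Both densities have mass at most $e^{-D}$ outside the disc of radius $5\sqrt D$. For large $C_1$, therefore,
\begin{equation}\label{eq:k0}
\int|k_0-k_*|\le4^{-d}.
\end{equation}

For $|X|\le3\sqrt D$, the density of $N(X,\sigma^2I_2)$ at $y$ and its gradient in $X$ are bounded by $O(\sigma^{-3})e^{-|y-X|^2/4}\le O(\sigma^{-3})e^{-|y|^2/(8D)}$. The path $X(t)$ has total variation $O(D^3)$ per period. Hence, for some $A=O(D^3\sigma^{-3})$,
\begin{equation}\label{eq:kj}
|k_j(y)|\le\frac{A\,e^{-|y|^2/(8D)}}{\max\{1,|j|\}}.
\end{equation}
The Fej\'er mean $k^N(t,y)=\sum_{|j|<N}(1-|j|/N)k_j(y)e^{2\pi\ii jt}$ is a probability density in $y$. By \eqref{eq:kj} and Parseval's identity in $t$,
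\begin{equation}\label{eq:fejer}
\int_0^1\!\!\int|k-k^N|\,dy\,dt\le8\pi DA\sqrt{6/N}\le4^{-d}
\end{equation}
for an integer $N$ with $\log N=O(d+\log(D/\sigma))$.

\textit{One query.} Given $x$, draw independent pairs $(a_i,b_i)$ with densities $k(\lambda u_i\cdot x,\cdot)$. The label of $f_U$ is distributed as $d^{-1/2}(\sum_ia_i,\ \lambda vU^\top b)$. Absorbing the fixed scale factors into $\phi$,
\[
\E_{f_U}\phi=\E_x\int\phi\Bigl(x,\sum_ia_i,U^\top b\Bigr)\prod_ik\bigl(\lambda u_i\cdot x,(a_i,b_i)\bigr)\,da\,db .
\]
By \eqref{eq:fejer}, replacing every $k$ by $k^N$ changes this by at most $2d\,4^{-d}$. Expand the new product over $j\in\Z^d$ with all $|j_i|<N$.

In the term $j=0$, replace every $k_0$ by $k_*$, at a cost of $d\,4^{-d}$ by \eqref{eq:k0}. Now $b\sim N(0,(1+\sigma^2)I)$ is independent of $a$, so the result is a number $a_\phi$ independent of $U$.

For $j\ne0$, substitute $z=U^\top b$. By \eqref{eq:kj}, the term has modulus at most
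\[
\prod_i\frac{A}{\max\{1,|j_i|\}}\int e^{-(|a|^2+|z|^2)/(8D)}\Bigl|\E_x\Bigl[\phi\Bigl(x,\sum_ia_i,z\Bigr)e_{2\pi\lambda U^\top j}(x)\Bigr]\Bigr|\,da\,dz .
\]
The frequency $2\pi\lambda U^\top j$ is uniform on a sphere of radius at least $\lambda$. Apply Lemma~\ref{lem:wave} for each fixed $(a,z)$. The expected sum of the moduli of all these terms is at most
\[
\bigl(8\pi DA(3+2\log N)\bigr)^d\sqrt2\,\lambda^{-(d-1)/4}.
\]
The base of the first factor is polynomial in $d/\sigma$ and does not depend on $\lambda$. So this is at most $4^{-d}$ for large $C_2$. Including the truncation,
\[
\E_U|\E_{\tilde f_U}\phi-a_\phi|\le(3d+2)4^{-d}.
\]

\textit{Conclusion.} The function $g$ has mean zero and $\int_0^1g'^2=v^2\le144$, so its Fourier coefficients have absolute sum $O(1)$. Lemma~\ref{lem:wave} gives
\[
\E_U|\langle\tilde f_U,h\rangle|\le\bigl(O(\sqrt d)\,\lambda^{-(d-1)/4}+4^{-d}\bigr)\|h\|\le\|h\|/36 .
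\]
The norm $\|\tilde f_U\|\ge1/2$ does not depend on $U$. Lemma~\ref{lem:sq}, with $\beta=(3d+2)4^{-d}/\tau$, yields $q/\tau\ge4^d/(6d+4)\ge2^d$.
\end{proof}

\end{document}
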